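\documentclass[a4paper,11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\C{{\mathbb C}}
\def\Q{{\mathbb Q}}
\def\F{{\mathbb F}}
\newcommand{\lt}{{L^2(\R)}}
\newcommand{\ltd}{{L^2(\R^d)}}
\newcommand{\ov}{\overline}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\fA}{{\mathfrak A}}
\newcommand{\bone}{{\boldsymbol 1}}
\newcommand{\im}{\operatorname{Im}}
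\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The Pauli problem in sampled STFT phase retrieval]{A rational--irrational dichotomy for the Pauli problem in densely sampled STFT phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grohs and Liehr proved that, for a real-valued window, samples of the spectrogram on a separable lattice do not determine every $f\in L^2(\mathbb R^d)$ up to a global phase, even if $|f|$ is known. We ask how far this barrier extends when both Pauli data $|f|$ and $|\hat f|$ are available. In every dimension, knowledge of only one of the two moduli is insufficient for every complex window. Knowledge of both is insufficient if the window is real-valued or if the lattice satisfies a rationality condition. Our main result shows that, in dimension one and at high density, the barrier ends there. If $\alpha\beta$ is irrational and smaller than an absolute constant, then an explicit sum of three Gaussians is a window for which $|f|$, $|\hat f|$ and the spectrogram on $\alpha\mathbb Z\times\beta\mathbb Z$ determine every $f\in L^2(\mathbb R)$ up to a global phase. Hence, for small $\alpha\beta$, a window with this property exists if and only if $\alpha\beta$ is irrational.
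\end{abstract}

\maketitle

\section{Introduction}

The short-time Fourier transform (STFT) of $f\in\ltd$ with window $g\in\ltd$ is
$$
V_gf(x,\omega)=\int_{\R^d} f(t)\ov{g(t-x)}e^{-2\pi i\omega\cdot t}\,dt .
$$
We write $f\sim h$ if $f=ch$ for some $c\in\T=\{z\in\C:|z|=1\}$. In sampled STFT phase retrieval one fixes a discrete set $\cL\subseteq\R^{2d}$ and asks whether the values of the spectrogram $|V_gf|$ on $\cL$ determine $f$ up to this equivalence.

Lattices are the standard sampling sets of time-frequency analysis, but they are badly suited to this problem. Alaifari and Wellershoff found counterexamples for the Gaussian window \cite{AW}. Grohs and Liehr then showed that every window fails, on all lattices if $d=1$ \cite{GL1} and on all separable or symplectic lattices in any dimension \cite{GL2}. The positive results obtained since then therefore change the setting. Some restrict the signals \cite{GL3}, some use several windows \cite{GLR1,CLSZ,SZ}, and some abandon the lattice \cite{GLR2,DGLT}. In particular, de Dios Pont, Greilhuber, Liehr and Taylor constructed uniformly discrete uniqueness sets for all polynomial multiples of the Gaussian \cite{DGLT}.

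Here we keep a single window, a single lattice and all square-integrable signals, and add the most classical side information in phase retrieval.

\subsection{Motivation: Pauli data as side information}

Pauli's problem asks whether $|f|$ and $|\hat f|$ determine $f$, where $\hat f(\omega)=\int f(t)e^{-2\pi i\omega\cdot t}\,dt$. They do not \cite{CH}; for versions with further fractional Fourier transforms see \cite{AJ,CHST,FH}. In imaging terms, the Pauli data are a direct image of the object and its far-field pattern, whereas a ptychographic raster scan yields the spectrogram on a separable lattice. Neither experiment suffices alone, and one may hope that they suffice together.

The closest earlier result is negative. By \cite[Theorem 1.4]{GL2}, if $g$ is real-valued and $\cL$ is separable, then there are $f\nsim h$ with $|f|=|h|$ whose spectrograms agree on $\cL$. Two strengthenings suggest themselves: to allow complex windows, and to require $|\hat f|=|\hat h|$ as well. We show that each is possible. On fine lattices in the plane, they can be made simultaneously precisely when the density of the lattice is rational.

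\subsection{Contributions}\label{sec:contribution}

We call $(g,\cL)$ a \emph{Pauli uniqueness pair} if, for all $f,h\in\ltd$,
$$
|f|=|h|,\quad |\hat f|=|\hat h|,\quad |V_gf|=|V_gh|\ \text{on}\ \cL\quad\implies\quad f\sim h .
$$
The dual of a lattice $\mathcal A\subseteq\R^d$ is denoted by $\mathcal A^*$. Our first statement extends the barrier of Grohs and Liehr.

\begin{theorem}\label{thm:barrier}
Let $0\ne g\in\ltd$ and let $\cL=\mathcal A\times\mathcal B$ with lattices $\mathcal A,\mathcal B\subseteq\R^d$.
\begin{enumerate}
\item There are $f\nsim h$ in $\ltd$ with $|f|=|h|$ and $|V_gf|=|V_gh|$ on $\cL$. The same holds with $|\hat f|=|\hat h|$ in place of $|f|=|h|$.
\item If $g$ is real-valued, then $(g,\cL)$ is not a Pauli uniqueness pair.
\item If $a\cdot b\in\Q$ for some non-zero $a\in\mathcal A^*$ and $b\in\mathcal B^*$, then $(g,\cL)$ is not a Pauli uniqueness pair.
\end{enumerate}
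\end{theorem}

The lattices in (3) are dense among all separable lattices, so one might expect the rationality assumption to be removable. The main result of the paper is an example showing that it is not.

\begin{theorem}\label{thm:main}
There is an absolute constant $\theta_0>0$ with the following property. Let $\alpha,\beta>0$ be such that $\alpha\beta<\theta_0$ is irrational, and let
\begin{equation}\label{eq:window}
g(t)=e^{-\pi\beta t^2/\alpha}\left(1+e^{2\pi\beta(1+i)t}+e^{-2\pi\beta(1+2i)t}\right).
\end{equation}
Then every $f\in\lt$ is determined up to a global phase by $|f|$, $|\hat f|$ and the samples of $|V_gf|$ on $\alpha\Z\times\beta\Z$.
\end{theorem}

No regularity, decay or support condition is imposed on $f$. By Theorem \ref{thm:barrier}, neither of the two moduli can be omitted and no real-valued window can replace \eqref{eq:window}. Since the condition in Theorem \ref{thm:barrier}(3) reads $\alpha\beta\in\Q$ when $d=1$, we obtain a characterization.

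\begin{corollary}\label{cor:dichotomy}
Let $\alpha,\beta>0$ and $\alpha\beta<\theta_0$. There is a window $g\in\lt$ such that $(g,\alpha\Z\times\beta\Z)$ is a Pauli uniqueness pair if and only if $\alpha\beta$ is irrational.
\end{corollary}

Some density assumption is necessary (Remark \ref{rem:density}). Our constant $\theta_0$ comes from a compactness argument, and we give no numerical value for it.

\subsection{Outline}

Section \ref{sec:prelim} fixes notation and introduces an asymptotic calculus for polynomials on fine lattices. Theorem \ref{thm:barrier} is proved in Section \ref{sec:barrier}. The proof of Theorem \ref{thm:main} has three parts. Sections \ref{sec:relations}--\ref{sec:scales} show that, for the window \eqref{eq:window}, two non-equivalent functions with the same samples are related by a conjugation of coefficients of the kind introduced in \cite{GL1,GL2}. Section \ref{sec:multipliers} shows that the Pauli data then force them to differ by a periodic multiplier, both in time and in frequency. Section \ref{sec:irrational} shows that these multipliers act trivially if the periods are incommensurable. Only this last part uses irrationality. Two technical lemmas are proved in the Appendix.

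\section{Preliminaries}\label{sec:prelim}

Except in Section \ref{sec:barrier}, we take $d=1$. A dilation reduces Theorem \ref{thm:main} to the case $\alpha=\beta$ without changing $\alpha\beta$. We assume this, and write $D=\alpha^{-2}$ for the density. The phrase ``$D$ is large'' means that $D$ exceeds an absolute constant. The closed disc of radius $R$ about $0$ is $B_R$, and $\sigma_pF=F(\cdot+p)$.

\subsection{Time-frequency analysis}

The facts in this subsection are standard \cite{Gro}. Put $\cR f(t)=f(-t)$, $\varphi(t)=2^{1/4}e^{-\pi t^2}$ and $[z,w]=\im(\bar zw)$. For $z=x+iy$ let
$$
W_zf(t)=e^{\pi ixy-2\pi iyt}f(t-x).
$$
Then $W_zW_w=e^{\pi i[z,w]}W_{z+w}$ and $\cR W_z=W_{-z}\cR$, so $W_z\cR$ is self-adjoint. Moreover, $|V_gf(x,-y)|=|\langle f,W_zg\rangle|$. The Bargmann transform of $u\in\lt$ is the entire function $F(z)=e^{\pi|z|^2/2}\langle u,W_z\varphi\rangle$. We set
$$
\|u\|_*\coloneqq\sup_{z\in\C}|\langle u,W_z\varphi\rangle|\le\|u\|_2 .
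$$
The sampling lattice becomes $\Lambda=\alpha\Z[i]$. Its adjoint is $\Lambda^\circ=\alpha^{-1}\Z[i]$, the set of $\mu$ with $[\mu,\Lambda]\subseteq\Z$. Janssen's formula states that
\begin{equation}\label{eq:janssen}
\sum_{\lambda\in\Lambda}\langle a,W_\lambda b\rangle W_\lambda\gamma=D\sum_{\mu\in\Lambda^\circ}\langle\gamma,W_\mu b\rangle W_\mu a
\end{equation}
for $a,b,\gamma$ in the Feichtinger algebra. It extends by continuity to $b\in\lt$.

\subsection{The window and conjugation of coefficients}

Let
$$
p_0=0,\qquad p_1=\alpha(1-i),\qquad p_2=\alpha(-1+2i),\qquad \sigma_j\coloneqq\sigma_{p_j}.
$$
We use three properties of the triangle $p_0p_1p_2$: any two sides form a basis of $\Lambda$, the sides have different lengths, and no side is parallel to an axis. Up to a constant factor, \eqref{eq:window} is $g(t)=\varphi(t)\sum_{j}e^{2\pi\bar p_jt}$, a linear combination of the $W_{p_j}\varphi$. If $F$ is the Bargmann transform of $u$, a direct computation gives
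\begin{equation}\label{eq:U}
x_u(\lambda)\coloneqq\langle u,W_\lambda g\rangle=e^{-\pi|\lambda|^2/2}U(\lambda),\qquad U\coloneqq\sum_{j=0}^2\xi_j\,\sigma_jF,
\end{equation}
where $\eta_j(z)=e^{\pi\bar p_j^2/2-\pi\bar p_jz}$ and $\xi_j=\ov{\eta_j}$. Note that $\eta_0=\xi_0=1$.

Every character of $\Lambda$ has the form $\chi(\lambda)=e^{2\pi i[z_0,\lambda]}$. Let $Y_\chi$ be the closed span of $\{W_\nu\cR g:\nu\in z_0+\Lambda^\circ\}$.

\begin{lemma}\label{lma:gabor}
If $D$ is large, then the following holds with an absolute constant $C$.
\begin{enumerate}
\item There is a bounded operator $\cD:\ell^2(\Lambda)\to\lt$ with $\cD x_u=u$ and $\|\cD a\|_*\le C\|a\|_\infty$. Also, $\|x_u\|_\infty\le C\|u\|_*$.
\item The functions $W_\nu\cR g$ form a Riesz basis of $Y_\chi$. The map $J:Y_\chi\to Y_\chi$ which conjugates the coefficients in this basis satisfies $x_{Jy}=\chi\ov{x_y}$.
\item The map $\Theta u\coloneqq\cD(\chi\ov{x_u})$ sends $\lt$ into $Y_\chi$ and equals $J$ on $Y_\chi$.
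\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Proof of (1).} We have $|\langle g,W_z\varphi\rangle|+|\langle g,W_zg\rangle|\le Ce^{-|z|^2}$, and $\|g\|_2\to3$ as $D\to\infty$. Hence, for large $D$,
\begin{equation}\label{eq:dominant}
\sum_{0\neq\mu\in\Lambda^\circ}|\langle g,W_\mu g\rangle|\le1\le\|g\|_2^2-1 .
\end{equation}
By \eqref{eq:janssen}, the frame operator of $\{W_\lambda g\}_{\lambda\in\Lambda}$ is $D\sum_\mu\langle g,W_\mu g\rangle W_\mu$. A Neumann series yields a dual window $\gamma=D^{-1}\sum_\mu b_\mu W_\mu g$ with $\sum|b_\mu|\le1$. Thus $\sum_\lambda|\langle W_\lambda\gamma,W_z\varphi\rangle|\le C$ for all $z$, and we take $\cD a=\sum_\lambda a(\lambda)W_\lambda\gamma$. The last estimate holds because $g$ is a bounded combination of the $W_{p_j}\varphi$.

\textbf{Proof of (2).} The Gram matrix is diagonally dominant by \eqref{eq:dominant}. Further, $\langle W_\nu\cR g,W_\lambda g\rangle=e^{\pi i[\nu,\lambda]}\langle W_{\nu-\lambda}\cR g,g\rangle$. The last inner product is real and $e^{2\pi i[\nu,\lambda]}=\chi(\lambda)$, which gives the claim.

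\textbf{Proof of (3).} The commutation relations give $\chi(\lambda)\ov{x_u(\lambda)}=\langle W_{z_0}\cR g,W_\lambda W_{z_0}\cR u\rangle$. So \eqref{eq:janssen} shows that $\Theta u\in Y_\chi$. For $y\in Y_\chi$ we have $\Theta y=\cD x_{Jy}=Jy$.
\end{proof}

\subsection{Asymptotic polynomials}\label{sec:asymptotic}

Several statements will be proved by contradiction, along sequences $D\to\infty$ and $R\ge1$. The radius $R$ may grow arbitrarily fast. To turn approximate identities into exact ones, we use a variant of Robinson's asymptotic fields \cite{LR}. Put
$$
\tau\coloneqq R^2D^{3/4}.
$$
In this subsection, in Sections \ref{sec:relations} and \ref{sec:onescale}, and in the Appendix, all objects are sequences and the index is suppressed. Inequalities and the symbols $O,o$ refer to a free ultrafilter, chosen once and for all. A quantity is \emph{fixed} if it does not depend on the index. The letters $C$ and $\eps$ denote fixed positive numbers.

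A number $a$ is \emph{moderate} if $|a|\le D^{o(\tau)}$, and \emph{negligible} if $|a|\le D^{-\eps\tau}$ for some $\eps$. Numbers of size $e^{O(\tau)}$ are moderate, and $1/D$ is not negligible. Moderate numbers modulo negligible ones form a field $\F$. If a quantity depends on a parameter in a finite set and is negligible for every sequence of parameters, then it is uniformly negligible: choose the worst parameter at each index.

Let $\cO$ be the ring of polynomials of degree $O(\tau)$ whose maximum modulus on $B_R$ is moderate, modulo those for which it is negligible. By Bernstein's growth inequality, the maxima of such a polynomial on $B_R$, on $B_{CR}$, and on any segment of length $R$ in $B_{CR}$ agree up to factors $e^{O(\tau)}$. Differentiation and translations by $O(R)$ therefore act on $\cO$. An entire function bounded by $e^{O(\tau)}$ on $B_{RD^{1/4}}$ differs negligibly, on each $B_{CR}$, from its Taylor polynomial of degree $\lceil\tau\rceil$. We regard it as an element of $\cO$.

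A subset of $\Lambda\cap B_{CR}$ is \emph{null} if it has $o(DR^2)$ points, and \emph{thin} if it has at most $D^{1-\eps}R^2$ points for some $\eps$. We need a discrete Remez-type estimate. Taylor truncation is also combined with a Remez inequality in \cite{DGLT}.

\begin{lemma}\label{lma:remez}
\begin{enumerate}
\item If $P$ has degree at most $n$ and $z_0,\dots,z_n\in B_r$ have mutual distances at least $\rho$, then
$$
\max_{B_r}|P|\le(n+1)\Big(\frac{18r}{\rho\sqrt n}\Big)^n\max_j|P(z_j)| .
$$
\item If $0\ne P\in\cO$, then $\{\lambda\in\Lambda\cap B_{CR}:|P(\lambda)|\le D^{-\eps\tau}\}$ is thin for all $C$ and $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:remez}.
\end{proof}

Consider the ring of functions on $\Lambda$ that are uniformly moderate on each $B_{CR}$. Take its quotient by the functions which, for each $C$, are uniformly negligible on $\Lambda\cap B_{CR}$ outside a null set. By Lemma \ref{lma:remez}(2), $\cO$ embeds in this quotient, and its non-zero elements and their complex conjugates are not zero divisors. Inverting them gives a ring $\fA$. Complex conjugation acts on $\fA$, and so does $\sigma_p$ for $p\in\Lambda$ with $p=O(R)$. The ring $\fA$ contains the fraction field $\cM$ of $\cO$, the conjugate field $\ov\cM$, and
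$$
\cK\coloneqq\cM\cap\ov\cM .
$$
The field $\cK$ is invariant under conjugation and lattice translations. It contains, for instance, $e^{\pi z/\alpha}$, which is real on $\Lambda$. Replacing ``null'' by ``thin'' in the construction gives a second ring $\fA_{\rm thin}$, which also contains $\cM$ and $\ov\cM$.

A \emph{step} is a vector $p=\alpha n$ with a fixed $n\in\Z[i]\setminus\{0\}$.

\begin{lemma}\label{lma:eigen}
Let $p$ be a step, let $s,s'\in\C$ be fixed, and let $0\neq G\in\cM$ satisfy $\sigma_pG=e^{s/D}G$.
\begin{enumerate}
\item If also $\sigma_{ip}G=e^{s'/D}G$, then $s'=is$. If moreover $s=0$, then $G\in\F$.
\item If $G\in\cK$, then $s=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:eigen}.
\end{proof}

\section{Main results}

Throughout, we write a pair of functions as $f=u+iv$ and $h=u-iv$ with complex-valued $u,v$. For $a,b\in\C$ one has $|a+ib|=|a-ib|$ if and only if $a\bar b$ is real. Thus $f$ and $h$ have the same data precisely when
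\begin{equation}\label{eq:real}
u\bar v,\qquad \hat u\ov{\hat v},\qquad V_gu\,\ov{V_gv}\big|_{\cL}\qquad\text{are real-valued.}
\end{equation}
If $u,v$ are linearly independent, then $f\nsim h$.

\subsection{Pauli partners with equal samples}\label{sec:barrier}

The proof below puts the construction of \cite{GL2} in operator form. In part (3) we combine it with the idea, used by Andreys and Jaming through the Zak transform \cite{AJ}, of making two functions disjointly supported in several representations at once.

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Let $T_x$ and $M_\omega$ denote translation and modulation, and put $\pi(x,\omega)=e^{-\pi ix\cdot\omega}M_\omega T_x$. Then $\pi(z)\cR$ is self-adjoint. Suppose that $X$ is bounded, self-adjoint, and commutes with $\cR$ and $\pi(\cL)$. Then $\langle X\cR g,\pi(\lambda)g\rangle=\langle\pi(-\lambda)\cR Xg,g\rangle$ is real for $\lambda\in\cL$. So any two functions of the form $X\cR g$ satisfy the third condition in \eqref{eq:real}. For non-zero $a\in\mathcal A^*$ and $b\in\mathcal B^*$, the operators
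$$
X_1=M_a+M_{-a},\qquad X_2=T_b+T_{-b}
$$
are of this type. They are real multipliers in time and in frequency, respectively, and have no eigenvalues.

\textbf{Proof of (1).} Take $u=\cR g$ and $v=X_1u$, so that $u\bar v$ is real. For the second assertion take $v=X_2u$, so that $\hat u\ov{\hat v}$ is real. In both cases $u,v$ are independent.

\textbf{Proof of (2).} If $g$ is real-valued, then so are $u=\cR g$ and $v=X_2u$. Hence this pair satisfies all three conditions.

\textbf{Proof of (3).} Replacing $a$ by a multiple, we may assume that $a\cdot b\in\Z$. Then $X_1$ and $X_2$ commute. Their joint spectral measure with respect to $\cR g$ has marginals without atoms. Its support therefore contains two points which differ in both coordinates. Choose open rectangles $I_1\times I_2$ and $I_1'\times I_2'$ around them with $I_k\cap I_k'=\emptyset$, and put
$$
u=\bone_{I_1}(X_1)\bone_{I_2}(X_2)\cR g,\qquad v=\bone_{I_1'}(X_1)\bone_{I_2'}(X_2)\cR g .
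$$
These functions are non-zero and of the form $X\cR g$. They satisfy $u\bar v=0$ and $\hat u\ov{\hat v}=0$.
\end{proof}

\begin{remark}[Low densities]\label{rem:density}
If $d=1$ and $\alpha\beta>4$, then no window gives a Pauli uniqueness pair. By Rieffel's density theorem \cite{Rie}, $k$ Gabor systems on $\alpha\Z\times\beta\Z$ are jointly incomplete if $\alpha\beta>k$. Apply this to $g,\bar g,\cR g,\cR\bar g$. The orthogonal complement is invariant under conjugation and reflection, so it contains a real function $v\ne0$ which is even or odd. Any real $u$ of the same parity, independent of $v$, satisfies \eqref{eq:real}.
\end{remark}

\subsection{Holomorphic and antiholomorphic functions on a lattice}\label{sec:relations}

We return to the setting of Section \ref{sec:asymptotic}. The next statement says that all relations between holomorphic and antiholomorphic functions on $\Lambda$ come from $\cK$. The two-variable interpolation in its proof is modelled on the low-degree test of Polishchuk and Spielman \cite{PS}.

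\begin{proposition}\label{prop:disjoint}
\begin{enumerate}
\item The multiplication map $\cM\otimes_\cK\ov\cM\to\fA$ is injective.
\item If $P_k,Q_k\in\cO$ and $\sum_{k=1}^nP_k\ov{Q_k}$ vanishes in $\fA$, with $n$ fixed, then it vanishes in $\fA_{\rm thin}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider a relation $\sum_{k=1}^nP_k\ov{Q_k}=0$ in $\fA$ with non-zero $P_k,Q_k\in\cO$. Suppose that it is \emph{minimal}: up to a factor, it is the only $\ov\cM$-linear relation among $P_1,\dots,P_n$. We claim that there are $S_k\in\cO$, with $S_1\ne0$, such that
\begin{equation}\label{eq:S}
S_k\ov{Q_1}-S_1\ov{Q_k}\quad\text{is negligible on all of }\Lambda\cap B_{CR},\text{ for each }C.
\end{equation}
This proves both assertions. Indeed, it gives $\ov{Q_k}/\ov{Q_1}=S_k/S_1\in\cK$. So elements of $\cM$ that are dependent over $\ov\cM$ are dependent over $\cK$, which is (1). Next, $\sum P_kS_k$ vanishes in $\fA$ and hence in $\cO$. By \eqref{eq:S}, the minimal relation holds in $\fA_{\rm thin}$. Every relation is an $\ov\cM$-linear combination of minimal ones, which gives (2).

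\textbf{Step 1: interpolation.} Let $m$ be a common bound for the degrees, with $\tau\le m=O(\tau)$, and put $N=2mn$. Since $\tau=o(DR^2)$, there is a set $X\subseteq\Lambda\cap B_R$ of $N+2m$ points with mutual distances at least $R/(C\sqrt\tau)$. We look for polynomials $\Phi_k(z,w)$, of degree less than $N$ in $z$ and less than $N+m$ in $w$, and polynomials $\Psi_\lambda(w)$ of degree less than $N$, such that
\begin{equation}\label{eq:columns}
\Phi_k(\lambda,w)=\Psi_\lambda(w)\,\ov{Q_k(\lambda+\bar w)}\qquad(\lambda\in X,\ 1\le k\le n).
\end{equation}
These are $n(N+m)(N+2m)=nN(N+m)+N(N+m)$ homogeneous linear equations in $nN(N+m)+N(N+2m)$ unknowns. Hence there is a non-trivial solution. Not all $\Phi_k$ vanish, and we normalize so that $\max_k\max_{B_R\times B_R}|\Phi_k|=1$.

\textbf{Step 2: rows.} For $\mu\in\Lambda$ put $\Gamma_\mu(z)=\sum_kP_k(z+\mu)\Phi_k(z,\bar\mu)$. This polynomial has degree less than $N+m$. For $\lambda\in X$, \eqref{eq:columns} gives
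$$
\ov{Q_1(\lambda+\mu)}\,\Gamma_\mu(\lambda)=\Phi_1(\lambda,\bar\mu)\sum_k(P_k\ov{Q_k})(\lambda+\mu).
$$
Let $\mu\in B_{CR}$. By Lemma \ref{lma:remez}(2), $\Gamma_\mu(\lambda)$ is uniformly negligible unless $\lambda+\mu$ belongs to a certain null set $Z$. The exception occurs for $m$ or more points $\lambda\in X$ for at most $\#X\cdot\#Z/m$ values of $\mu$, and these form a null set. For all other $\mu$, the polynomial $\Gamma_\mu$ is negligible at $N+m$ points of $X$. By Lemma \ref{lma:remez}(1), it is then negligible on every disc of radius $O(R)$, uniformly in $\mu$.

\textbf{Step 3: columns.} Now let $\lambda\in\Lambda$ be any point with $\lambda=O(R)$. Step 2, with $y=\lambda+\mu$, shows that $y\mapsto\sum_kP_k(y)\Phi_k(\lambda,\bar y-\bar\lambda)$ vanishes in $\fA$. This is an $\ov\cM$-linear relation among the $P_k$. By minimality,
$$
\Phi_k(\lambda,\bar y-\bar\lambda)\ov{Q_1(y)}-\Phi_1(\lambda,\bar y-\bar\lambda)\ov{Q_k(y)}
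$$
vanishes in $\ov\cO$. It is therefore uniformly negligible for $y\in B_{CR}$ and $\lambda\in\Lambda\cap B_{CR}$. By the normalization and Lemma \ref{lma:remez}(2), there is $\mu\in\Lambda\cap B_R$ for which the polynomials $S_k(y)=\Phi_k(y-\mu,\bar\mu)$ do not all vanish in $\cO$. Taking $\lambda=y-\mu$ yields \eqref{eq:S}, and \eqref{eq:S} forces $S_1\neq0$.
\end{proof}

\begin{lemma}\label{lma:xi}
A non-zero polynomial in $\xi_1,\xi_2$ with coefficients in $\cO$ can be uniformly negligible only on null sets. In particular, it is not a zero divisor in $\fA$, and $\xi_1,\xi_2$ are algebraically independent over $\cM$.
\end{lemma}

\begin{proof}
Otherwise, let $\Phi=\sum_nP_n\xi_1^{n_1}\xi_2^{n_2}$ be negligible on a non-null set $Y\subseteq\Lambda\cap B_{CR}$, with the least possible number of non-zero coefficients. By Lemma \ref{lma:remez}(2) there are at least two, say $P_n$ and $P_{n'}$. Write $q_n=n_1p_1+n_2p_2$ and $G=P_n/P_{n'}$.

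Apply the pigeonhole principle to a large fixed number of translates of $Y$. It gives a step $p\in\alpha\Z$ for which $Y\cap(Y-p)$ is non-null. On this set $e^{-\pi q_n\bar p}(\sigma_pP_n)\Phi-P_n\sigma_p\Phi$ is negligible. It has fewer terms than $\Phi$, so all its coefficients vanish. Hence
$$
\sigma_pG=e^{\pi(q_n-q_{n'})\bar p}\,G .
$$
The same holds for some step in $i\alpha\Z$. Passing to multiples, we obtain it for a pair $p,ip$. In the notation of Lemma \ref{lma:eigen}(1), we then have $s'=-is$ and $s\ne0$, a contradiction.
\end{proof}

\subsection{The phase of the samples at one scale}\label{sec:onescale}

Let $u,v\in\lt$ have Bargmann transforms $F,H$, and let $U,V$ be the associated functions \eqref{eq:U}. For a character $\chi$ of $\Lambda$ and $p\in\Lambda$, define
$$
E_p\coloneqq(\sigma_pU)\,\ov U-\chi(p)\,\ov{\sigma_pU}\,U .
$$

\begin{proposition}\label{prop:onescale}
Suppose that $\|u\|_2,\|v\|_2\le1$, that $U\ov V$ is real on $\Lambda$, and that $FH'-F'H\ne0$ in $\cO$. Then there is a character $\chi$ such that $E_{p_1}=E_{p_2}=0$ in $\fA$.
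\end{proposition}

\begin{proof}
Put $F_j=\sigma_jF$, $H_j=\sigma_jH$, $q=F/H$ and $q_j=\sigma_jq$. By assumption $q\notin\F$. So $q_0,q_1,q_2$ are not all equal, by Lemma \ref{lma:eigen}(1).

\textbf{Step 1: Hermitian forms.} By Lemma \ref{lma:xi} and its conjugate, $\xi=(\xi_1,\xi_2)$ may be treated as indeterminates over $\cM$, and $\eta=(\eta_1,\eta_2)$ as indeterminates over $\ov\cM$. Choose a $\cK(\xi)$-linear map $\psi:\ov\cM\to\cK(\xi)$ with $\psi(\ov H)=1$. By Proposition \ref{prop:disjoint}(1), we may apply $\mathrm{id}\otimes\psi$ to the identity $U\ov V=V\ov U$. This gives
$$
U\sum_k\eta_k\psi(\ov{H_k})=V\sum_k\eta_k\psi(\ov{F_k})
$$
in the field $\cM(\xi)$, and the sum on the left is non-zero. Hence $U/V=A/B$ with coprime $A,B\in\cK[\xi,\eta]$ of degree at most one in $\eta$.

The polynomials $A,B$ remain coprime in $\cK(\eta)[\xi]$, and thus in $\cM[\xi]$. The polynomials $U,V\in\cM[\xi]$ have degree one and are not proportional, so they are coprime too. Therefore $U=wA$ and $V=wB$ with $0\neq w\in\cM$. Now $A\ov B=B\ov A$, so $(\ov A,\ov B)=\kappa(A,B)$ with $\kappa\in\cK$ and $\kappa\bar\kappa=1$. Multiplying $A$ and $B$ by $1+\kappa$, or by $i$ if $\kappa=-1$, we may assume that $\kappa=1$. Then
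$$
A=\sum_{j,k}A_{jk}\xi_j\eta_k,\qquad B=\sum_{j,k}B_{jk}\xi_j\eta_k
$$
with Hermitian $3\times3$ matrices over $\cK$. With $A_j=\sum_kA_{jk}\eta_k$ and $B_j=\sum_kB_{jk}\eta_k$, we have
\begin{equation}\label{eq:rows}
F_j=wA_j,\qquad H_j=wB_j .
\end{equation}

\textbf{Step 2: $q\notin\cK$.} Suppose that $q\in\cK$. Then $A_{jk}=q_jB_{jk}$. As both matrices are Hermitian,
\begin{equation}\label{eq:graph}
B_{jk}\ne0\implies q_j=\ov{q_k}.
\end{equation}
No row of $(B_{jk})$ vanishes. If $q\ne\bar q$, then the diagonal vanishes, so $B_{jl}B_{kl}\ne0$ for some ordering $j,k,l$ of the indices. Then $q_j=\ov{q_l}=q_k$, and $q$ has the periods $p_j-p_k$ and $2(p_j-p_l)$. Thus $q$ is $2\Lambda$-periodic, contrary to Lemma \ref{lma:eigen}(1). So $q=\bar q$.

Choose $l$ such that $q_l$ differs from both other values $q_j,q_k$. By \eqref{eq:graph}, $B_{ll}$ is the only non-zero entry in its row and column. Put $a=p_j-p_l$, $a'=p_k-p_l$, $\sigma=\sigma_a$, $\sigma'=\sigma_{a'}$, $y=\eta_j/\eta_l$ and $y'=\eta_k/\eta_l$. Then \eqref{eq:rows} gives
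$$
\frac{\sigma H_l}{H_l}=ry+by',\qquad\frac{\sigma'H_l}{H_l}=\bar by+r'y'
$$
with $r,r',b\in\cK$, where $r$ and $r'$ are real, that is, fixed by conjugation. Computing $\sigma\sigma'H_l/H_l$ in two ways, we get
$$
(ry+by')\,\sigma(\bar by+r'y')=(\bar by+r'y')\,\sigma'(ry+by').
$$
Let $\delta=e^{-\pi|a|^2}$, $\delta'=e^{-\pi|a'|^2}$ and $\zeta=e^{-\pi\ov{a'}a}$. Then $\sigma y=\delta y$, $\sigma y'=\zeta y'$, $\sigma'y=\bar\zeta y$ and $\sigma'y'=\delta'y'$. Since $a,a'$ is a basis of $\Lambda$, we have $\zeta/\bar\zeta=e^{\pm2\pi i/D}$. Comparing the coefficients of $y^2$, $y'^2$ and $yy'$ yields
\begin{gather}
\delta r\,\sigma\bar b=\bar\zeta\,\bar b\,\sigma'r,\qquad \zeta b\,\sigma r'=\delta'r'\,\sigma'b,\label{eq:squares}\\
\zeta r\,\sigma r'+\delta b\,\sigma\bar b=\delta'\bar b\,\sigma'b+\bar\zeta r'\,\sigma'r.\label{eq:mixed}
\end{gather}
Each of the following three cases is impossible.
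\begin{itemize}
\item If $b=0$, then $rr'\ne0$. By \eqref{eq:mixed}, $\zeta/\bar\zeta$ is real in $\F$, which is false.
\item If $b\ne0$ and $r\ne0$, divide the first identity in \eqref{eq:squares} by its conjugate. This gives $\sigma(b/\bar b)=(\zeta/\bar\zeta)\,b/\bar b$, contrary to Lemma \ref{lma:eigen}(2). If $b\neq0$ and $r'\ne0$, use the second identity and $\sigma'$ in the same way.
\item If $r=r'=0$, then $b\neq0$. Multiplying \eqref{eq:mixed} by its conjugate gives $\sigma_{a-a'}(b\bar b)=e^{2\pi(|a|^2-|a'|^2)}b\bar b$. Since $|a|\ne|a'|$, this again contradicts Lemma \ref{lma:eigen}(2).
\end{itemize}

\textbf{Step 3: conclusion.} By Step 2, $A_0$ and $B_0$ are not proportional over $\cK$. So $\sigma_jA_0$ and $\sigma_jB_0$ are coprime in $\cK[\eta]$, and at least one of them has degree one. With $w_j=\sigma_jw/w$, equation \eqref{eq:rows} gives $(A_j,B_j)=w_j(\sigma_jA_0,\sigma_jB_0)$. By coprimality $w_j\in\cK[\eta]$, and by comparing degrees $w_j\in\cK$. Thus
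$$
A_{jk}=e^{-\pi\bar p_kp_j}\,w_j\,\sigma_jA_{0k},\qquad A_{0k}=\ov{A_{k0}}=\ov{w_k}\,\sigma_kA_{00}.
$$
In particular $A_{00}\ne0$, because $F\ne0$. As $A_{00}$ is real, we may absorb it into $w$ and assume that $A_{00}=1$. Hermitian symmetry and the identity $\sigma_j\sigma_kw=\sigma_k\sigma_jw$ now read
$$
w_j\,\sigma_j\ov{w_k}=\ov{w_k}\,\sigma_kw_j,\qquad w_j\,\sigma_jw_k=w_k\,\sigma_kw_j .
$$
Dividing, we find that $c_k=w_k/\ov{w_k}\in\cK$ is invariant under $\sigma_1$ and $\sigma_2$. By Lemma \ref{lma:eigen}(1), $c_k\in\F$. Since $c_k\ov{c_k}=1$, it is represented by unimodular numbers. Define $\chi(p_k)=c_k$ for $k=1,2$. We have $(\sigma_kU)\ov U=w_k\cdot w\bar wA\,\sigma_kA$, and the second factor is real. Hence $E_{p_k}=0$.
\end{proof}

\subsection{From approximate to exact identities}\label{sec:scales}

Proposition \ref{prop:onescale} concerns only neighbouring lattice points, and it allows small errors and an exceptional set. We remove these defects for a single lattice by descending through the scales.

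Put $\ell=\log D$. A function $E$ on $\Lambda$ is \emph{faint at scale $R$} if
$$
\#\{\lambda\in\Lambda\cap B_R:|E(\lambda)|>e^{-\tau}\}\le DR^2/\ell^3,\qquad\tau=R^2D^{3/4}.
$$
Let $\cE(R)$ be the class of functions $\sum_{k=1}^{18}G_k\ov{\widetilde G_k}$ with entire $G_k,\widetilde G_k$ bounded by $e^{10\tau}$ on $B_{RD^{1/4}}$. Every character can be written as $\chi(\lambda)=e^{b\lambda}\ov{e^{-b\lambda}}$ with $|b|\le\pi\sqrt D$. Consequently, if $\|u\|_*$ is bounded by an absolute constant and $D$ is large, then for all $R\ge1$
\begin{equation}\label{eq:class}
E_p\in\cE(R)\quad(|p|\le2R),\qquad U-c\chi\ov U\in\cE(R)\quad(c\in\T).
\end{equation}

\begin{lemma}\label{lma:faint}
If $D$ is large, then the following holds for every $R\ge1$.
\begin{enumerate}
\item Let $E$ be faint at scale $\ell R$, let $\widetilde E\in\cE(R)$, and let $\lambda_1\in\Lambda\cap B_R$. If $|\widetilde E(\lambda)|\le e^{\tau+\pi|\lambda|^2}|E(\lambda+\lambda_1)|$ on $\Lambda$, then $\widetilde E$ is faint at scale $R$.
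\end{enumerate}
Suppose further that $\|u\|_2,\|v\|_2\le1$, that $U\ov V$ is real on $\Lambda$, and that the maxima of $|F|$ and of $|FH'-F'H|$ on $B_R$ are at least $e^{-\tau}$.
\begin{enumerate}
\item[(2)] For some character $\chi$, both $E_{p_1}$ and $E_{p_2}$ are faint at scale $R$.
\item[(3)] For any $\chi$, if $|p|\le R$ and $E_p,E_{p_j}$ are faint at scale $\ell R$, then $E_{p\pm p_j}$ are faint at scale $R$.
\item[(4)] For any $\chi$, if $E_p$ is faint at scale $\ell R$ whenever $|p|\le\ell^{1/4}R$, then $U-c\chi\ov U$ is faint at scale $R$ for some $c\in\T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that one of the assertions fails along a sequence with $D\to\infty$, and form the ring $\fA$ for this sequence. By Proposition \ref{prop:disjoint}(2), a member of $\cE(R)$ which vanishes in $\fA$ is negligible on $\Lambda\cap B_R$ outside a thin set. Hence it is faint at scale $R$ along the ultrafilter. To reach a contradiction, it therefore suffices to show that the function in question vanishes in $\fA$. Note that a function which is faint at scale $\ell R$ is bounded by $D^{-\ell\tau}$ on $\Lambda\cap B_{\ell R}$, except at $DR^2/\ell$ points at most.

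\textbf{Proof of (1) and (2).} The last observation gives $\widetilde E=0$ in $\fA$, proving (1). Assertion (2) follows from Proposition \ref{prop:onescale}.

\textbf{Proof of (3).} In $\fA$ we have $E_p=E_{p_j}=0$, and $E_{-p_j}=-\ov{\chi(p_j)}\sigma_{-p_j}E_{p_j}=0$. Apply the identity
$$
\ov{\sigma_pU}\,E_{p+p'}=\ov U\,\sigma_pE_{p'}+\chi(p')\,\ov{\sigma_{p+p'}U}\,E_p
$$
with $p'=\pm p_j$. By Lemma \ref{lma:xi}, $\ov{\sigma_pU}$ is not a zero divisor, so $E_{p+p'}=0$.

\textbf{Proof of (4).} Call a pair of lattice points $(\lambda_0,p)\in B_R\times B_{\ell^{1/4}R}$ bad if $|E_p(\lambda_0)|>D^{-\ell\tau}$. There are $O(D^2R^4\ell^{-1/2})$ bad pairs. So at least half of the points $\lambda_0$ occur in only $O(DR^2\ell^{-1/2})$ of them. By Lemma \ref{lma:xi}, one of these points satisfies $|U(\lambda_0)|>D^{-\tau}$. For $c=\ov{\chi(\lambda_0)}U(\lambda_0)/\ov{U(\lambda_0)}$ we have
$$
U(\lambda)-c\chi(\lambda)\ov{U(\lambda)}=E_{\lambda-\lambda_0}(\lambda_0)\big/\ov{U(\lambda_0)},
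$$
and this function vanishes in $\fA$.
\end{proof}

\begin{proposition}\label{prop:conjugation}
Let $D$ be large. Suppose that $u,v\in\lt$ are linearly independent and that $x_u\ov{x_v}$ is real-valued. Then there are $c\in\T$ and a character $\chi$ such that $cu$ and $cv$ lie in $Y_\chi$ and are fixed by $J$.
\end{proposition}

\begin{proof}
Replace $u$ by $u+rv$, where $r\in\R$ avoids a countable set. We may then assume that $x_v$ vanishes wherever $x_u$ does, so that $x_v$ is pointwise a real multiple of $x_u$. We may also assume that $\|u\|_2,\|v\|_2\le1$. By Lemma \ref{lma:gabor}(3), it suffices to find $c$ and $\chi$ with $x_{cu}=\chi\ov{x_{cu}}$, since the same identity then holds for $cv$.

\textbf{Step 1: faintness at all scales.} We consider only the scales $1,\ell,\ell^2,\dots$. Since $FH'-F'H\not\equiv0$, the hypotheses of Lemma \ref{lma:faint} hold for all $R$ beyond some $R_0$. Part (1) with $\widetilde E=E$, together with \eqref{eq:class}, shows that faintness of $E_{p_j}$ passes to all smaller scales. Faintness at a given scale is a closed condition on $\chi$. By part (2) and compactness, there is one character $\chi$ for which $E_{p_1}$ and $E_{p_2}$ are faint at all scales.

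Any $p\in\Lambda$ is joined to $0$ by a path in $B_{|p|+1}$ with increments $\pm p_1,\pm p_2$. Along this path, part (3) preserves the property of being faint at \emph{all} scales $R\ge\max(R_0,|p|+1)$. So $E_p$ has this property, and part (4) applies at all large scales. Using part (1) and compactness once more, we find one $c\in\T$ for which $U-c\chi\ov U$ is faint at all scales. After multiplying $u$ and $v$ by a common unimodular constant, we may assume that $E=U-\chi\ov U$ is faint at all scales.

\textbf{Step 2: renormalization.} Let $e=x_u-\chi\ov{x_u}\in\ell^2(\Lambda)$. Suppose that $\delta=\|e\|_\infty=|e(\lambda_1)|>0$. Put $u_1=\cD e=u-\Theta u$ and
$$
u_2=u_1+\tfrac12\Theta u_1=u-\tfrac12(\Theta u+J\Theta u).
$$
By Lemma \ref{lma:gabor}, the first expression gives $\|u_2\|_*\le C\delta$ with $C$ absolute. The second shows that $u-u_2$ is fixed by $J$, so that $x_{u_2}-\chi\ov{x_{u_2}}=e$.

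Let $\widetilde U$ be the function \eqref{eq:U} associated with $\tilde u=\delta^{-1}W_{-\lambda_1}u_2$. We have $\|\tilde u\|_*\le C$ and $x_{\tilde u}(\lambda)=\delta^{-1}e^{-\pi i[\lambda_1,\lambda]}x_{u_2}(\lambda+\lambda_1)$. Hence, for some $\tilde c\in\T$ and some character $\tilde\chi$, the function $\widetilde E=\widetilde U-\tilde c\tilde\chi\ov{\widetilde U}$ satisfies
$$
|\widetilde E(\lambda)|=\delta^{-1}e^{\pi|\lambda|^2/2}|e(\lambda+\lambda_1)|\le\delta^{-1}e^{\pi|\lambda|^2/2}|E(\lambda+\lambda_1)| .
$$
By \eqref{eq:class}, $\widetilde E\in\cE(R)$ for all $R\ge1$. Lemma \ref{lma:faint}(1) shows that $\widetilde E$ is faint at all large scales. By repeated descent, it is faint at scale $1$.

On the other hand, $|\widetilde E(0)|=1$, and $\widetilde U$ is bounded and Lipschitz on $B_1$ with absolute constants. So there is an absolute $\rho\in(0,1)$ such that $|\widetilde E(\lambda)|\ge\frac12$ whenever $|\lambda|\le\rho$ and $|\tilde\chi(\lambda)-1|\le\rho$. A proportion at least $\rho/8$ of the points of $\Lambda\cap B_{\rho/2}$ is mapped by $\tilde\chi$ into one arc of length $\rho$. Subtracting one of these points from the others, we obtain at least $c_0D$ points of $B_1$ with $|\widetilde E|\ge\frac12$, where $c_0>0$ is absolute. For large $D$ this contradicts faintness at scale $1$. Therefore $e=0$.
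\end{proof}

\subsection{Periodic multipliers}\label{sec:multipliers}

We now bring in the Pauli data. Step 2 below uses the imaginary period of Gaussian shift-invariant spaces, as in Gr\"ochenig's work on sign retrieval \cite{Gro2}.

\begin{lemma}\label{lma:fibre}
Let $D$ be large and let $\phi$ be $\cR g$ or $\widehat{\cR g}$. For bounded sequences $m,m'$, put $a=\sum_km_k\phi(\cdot-k/\alpha)$ and $b=\sum_km_k'\phi(\cdot-k/\alpha)$. If $a\bar b$ is real on a coset of $\alpha\Z$ in $\R$, then $m$ and $m'$ are linearly dependent over $\R$.
\end{lemma}

\begin{proof}
We have $\phi(t)=e^{-\pi t^2}\sum_jd_je^{2\pi q_jt}$ with $d_j\ne0$, where $q_j=-\bar p_j$ or $q_j=i\bar p_j$, respectively. The nine numbers $q_j+\bar q_k$ are distinct. Indeed, since the sides of the triangle have different lengths, a coincidence would make a side equal to plus or minus its own conjugate, hence parallel to an axis.

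\textbf{Step 1: $a\bar b$ is real on $\R$.} Grouping the products of translates by their midpoints gives
$$
(a\bar b-b\bar a)(t)=\sum_{n\in\Z}e^{-2\pi(t-n/2\alpha)^2}\omega_n(t-n/2\alpha).
$$
Here the $\omega_n$ are combinations of the functions $e^{2\pi(q_j+\bar q_k)t}$, with coefficients bounded in $n$. Let $N=\sup_n\max_{[-1,1]}|\omega_n|$. Each $\omega_n$ solves a linear differential equation of order nine with constant coefficients and characteristic roots in $B_1$. This family of equations is compact, so $|\omega_n(t)|+|\omega_n'(t)|\le CNe^{C|t|}$ with $C$ absolute.

Suppose that $N>0$, and choose $n$ and $y\in[-1,1]$ with $|\omega_n(y)|>N/2$. The coset contains a point within distance $\alpha$ of $n/2\alpha+y$. At this point the $n$-th term has modulus at least $c_0N$, with $c_0>0$ absolute. The other terms sum to $o(N)$ as $D\to\infty$, uniformly in $m,m'$. This is impossible for large $D$, so $N=0$.

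\textbf{Step 2: dependence.} The function $A(z)=\sum_km_ke^{-\pi k^2/\alpha^2+2\pi kz/\alpha}$ is entire, has period $i\alpha$, and is $O(e^{\pi|z|^2})$. It satisfies
$$
a(t)=e^{-\pi t^2}\sum_jd_je^{2\pi q_jt}A(t-q_j).
$$
Define $B$ from $m'$ in the same way, and write $A^*(z)=\ov{A(\bar z)}$. By Step 1 and analytic continuation,
$$
\sum_{j,k}d_j\bar d_ke^{2\pi(q_j+\bar q_k)z}\big(A(z-q_j)B^*(z-\bar q_k)-B(z-q_j)A^*(z-\bar q_k)\big)=0 .
$$
Translation by $i\alpha$ multiplies the nine terms by constants which are distinct for large $D$. So each term vanishes. If $B\not\equiv0$, then $Q=A/B$ satisfies $Q(z-q_j)=Q^*(z-\bar q_k)$ for all $j,k$. Thus $Q=Q^*$, and $Q$ is $\Lambda$-periodic. If $Q$ were not constant, then $B$ would vanish on a coset of $\Lambda$, and Jensen's formula would give $D\le2$. Hence $A$ is a real multiple of $B$.
\end{proof}

\begin{corollary}\label{cor:multiplier}
Let $D$ be large and let $f,h\in Y_\chi$. If $|f|=|h|$, then $h=Sf$, where $S$ is multiplication by a measurable, unimodular, $\alpha$-periodic function. If $|\hat f|=|\hat h|$, then $h=Tf$, where $T$ is a Fourier multiplier with a symbol of the same kind.
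\end{corollary}

\begin{proof}
Applying $W_{-z_0}$, we may assume that $z_0=0$. Write $f=u+iv$ and $h=u-iv$. Summing first over the modulations in the basis expansion gives $u(t)=\sum_km_k(t)\cR g(t-k/\alpha)$. The $m_k$ are $\alpha$-periodic, and $\sum_k|m_k(t)|^2<\infty$ almost everywhere. Likewise $v$ has coefficients $m_k'(t)$. For almost every $t$, Lemma \ref{lma:fibre} applies on $t+\alpha\Z$. Hence $m(t)-im'(t)=S(t)(m(t)+im'(t))$ with $|S(t)|=1$. Setting $S(t)=1$ where both sequences vanish makes $S$ measurable and periodic. The second assertion follows in the same way after a Fourier transform.
\end{proof}

\subsection{Irrational densities}\label{sec:irrational}

The last ingredient is an uncertainty principle. It is a continuous counterpart of Tao's inequality for cyclic groups of prime order \cite{Tao}. When one of the sets has a single interval per period, it is closely related to the universality of simple quasicrystals found by Matei and Meyer \cite{MM}. We need it for measurable sets, and give a full proof.

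\begin{proposition}\label{prop:up}
Let $D=\alpha^{-2}$ be irrational. Let $\Omega,\Sigma\subseteq\R$ be measurable $\alpha$-periodic sets whose densities have sum at most $1$. If $f\in\lt$ vanishes almost everywhere outside $\Omega$, and $\hat f$ vanishes almost everywhere outside $\Sigma$, then $f=0$.
\end{proposition}

\begin{proof}
Divide both sets by $\alpha$ and regard them as subsets $\Omega,\Sigma$ of $\R/\Z$, so that $|\Omega|+|\Sigma|\le1$. For almost every $x$, the sequence $\psi(n)=f(\alpha(x+nD))$ lies in $\ell^2(\Z)$ and satisfies
\begin{equation}\label{eq:fibre}
\psi(n)=0\ \text{ if }x+nD\notin\Omega,\qquad\hat\psi=0\ \text{ outside }\Sigma .
\end{equation}
Suppose that $f\ne0$.

\textbf{Step 1: reduction to finitely many arcs.} The two conditions in \eqref{eq:fibre} define projections $P_\Omega$ and $Q_\Sigma$ on $L^2(\R/\Z;\ell^2(\Z))$. They belong to the von Neumann algebra $L^\infty(\R/\Z)\rtimes\Z$ of the rotation by $D$. Its canonical trace is faithful and satisfies $\tr P_\Omega=|\Omega|$ and $\tr Q_\Sigma=|\Sigma|$. Since $f\ne0$, we have $\tr(P_\Omega\wedge Q_\Sigma)>0$.

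Kaplansky's formula $\tr(P\wedge Q)+\tr(P\vee Q)=\tr P+\tr Q$ shows that replacing $\Omega,\Sigma$ by $\Omega',\Sigma'$ lowers this number by at most $|\Omega\setminus\Omega'|+|\Sigma\setminus\Sigma'|$. We may therefore assume that $\Omega$ and $\Sigma$ are finite unions of disjoint closed arcs, that $|\Omega|+|\Sigma|<1$, and that \eqref{eq:fibre} has a solution $\psi\ne0$ for some $x$.

\textbf{Step 2: a translation-invariant space.} Lift the arcs of $\Sigma$ to intervals $I_1,\dots,I_k\subseteq\R$. Let $PW_I$ denote the space of entire functions $\int_I\phi(\omega)e^{2\pi i\omega z}\,d\omega$ with $\phi\in L^2(I)$. For $\eps>0$, let $\mathcal N_\eps$ be the set of tuples $(\psi_j)\in\prod_jPW_{I_j}$ such that
$$
\sum_j\psi_j(n)=0\quad\text{for all }n\in\Z\text{ with }\dist(x+nD,\Omega)>\eps .
$$
Let $\mathcal S_\eps$ be the span of $\mathcal N_\eps$ over the field of meromorphic functions. These spaces are non-zero, increase with $\eps$, and have dimension at most $k$. So they coincide with one space $\mathcal S$ for all $\eps\le2\eps_0$, where $\eps_0$ is small.

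If $m\in\Z$ and $\dist(mD,\Z)\le\eps_0$, then $\sigma_m\mathcal N_{\eps_0}\subseteq\mathcal N_{2\eps_0}$, and so $\sigma_m\mathcal S=\mathcal S$. As $D$ is irrational, these integers $m$ meet every arithmetic progression, and therefore generate $\Z$. Thus $\sigma_1\mathcal S=\mathcal S$.

\textbf{Step 3: minors.} Take $\eps\le\eps_0$ so small that the $\eps$-neighbourhood of $\Omega$ has measure less than $1-|\Sigma|$. Choose a basis of $\mathcal S$ in $\mathcal N_\eps$. Let $\Delta_K$, for $K\subseteq\{1,\dots,k\}$ with $\#K=\dim\mathcal S$, be the maximal minors of this basis. Each $\Delta_K$ lies in $PW_I$ for an interval $I$ of length at most $|\Sigma|<1$. So a non-zero minor cannot vanish on a coset of $\Z$ in $\C$.

By Step 2, the quotient of two non-zero minors is $1$-periodic. It therefore has no zeros or poles, and by Hadamard's theorem it equals $ce^{2\pi imz}$ with $m\in\Z$. Fix $K$ with $\Delta_K\ne0$. By Cramer's rule, every $(\psi_j)\in\mathcal N_\eps$ satisfies
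$$
\psi_l=\sum_{j\in K}c_{lj}e^{2\pi im_{lj}z}\psi_j\qquad(l\notin K).
$$
The two sides have disjoint spectra, so $\psi_l=0$ for $l\notin K$. Hence, at every integer $n$ with $\dist(x+nD,\Omega)>\eps$, the coordinates indexed by $K$ sum to zero for each basis vector, and so $\Delta_K(n)=0$. By equidistribution, these integers have density greater than $|\Sigma|$. By Jensen's formula, a non-zero function in $PW_I$ cannot vanish on a set of integers of density greater than $|I|$. This is a contradiction.
\end{proof}

\begin{theorem}[Thm. \ref{thm:main} in Sec. \ref{sec:contribution}]
If $D=\alpha^{-2}$ is large and irrational, then $(g,\alpha\Z\times\alpha\Z)$ is a Pauli uniqueness pair.
\end{theorem}

\begin{proof}
Let $f=u+iv$ and $h=u-iv$ have the same data. If $u,v$ are linearly dependent, then so are $f,h$, and $|f|=|h|$ gives $f\sim h$. Otherwise, Proposition \ref{prop:conjugation} applies. After multiplication by a common unimodular constant, $f$ and $h$ lie in some $Y_\chi$ and $h=Jf$. Corollary \ref{cor:multiplier} gives
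\begin{equation}\label{eq:JST}
Jf=Sf=Tf .
\end{equation}
The unitary operators $S$ and $T$ are Borel functions of $W_{i/\alpha}$ and $W_{1/\alpha}$, respectively. So they and their inverses preserve $Y_\chi$.

For $\mu\in\Lambda^\circ$, the operators $W_\mu$ and $JW_\mu J$ send the basis vector $W_\nu\cR g$ to
$$
e^{\pi i[\mu,\nu]}W_{\mu+\nu}\cR g\qquad\text{and}\qquad e^{-\pi i[\mu,\nu]}W_{\mu+\nu}\cR g .
$$
It follows that $JW_\mu J$ commutes with $W_{\mu'}$ on $Y_\chi$ for all $\mu,\mu'\in\Lambda^\circ$. Taking weak limits of linear combinations, first in one factor and then in the other, shows that $S'=JSJ$ commutes with $S$ and $T$.

By \eqref{eq:JST}, $f=JSf=S'Jf=S'Sf$. Hence $S^nf=S'^{-n}f$ for all $n\in\Z$, and
$$
(S-T)S^nf=S'^{-n}(S-T)f=0 .
$$
Therefore $S^nf=T^nf$ for all $n\in\Z$. By the spectral theorem, $\bone_I(S)f=\bone_I(T)f$ for every Borel set $I\subseteq\T$.

Let $\Omega$ and $\Sigma$ be the $\alpha$-periodic sets on which the symbols of $S$ and $T$ take values in $I$. The function $f_1=\bone_I(S)f$ is supported in $\Omega$ and has spectrum in $\Sigma$. The function $f-f_1$ is supported in $\R\setminus\Omega$ and has spectrum in $\R\setminus\Sigma$. The four densities add up to $2$, so Proposition \ref{prop:up} applies to one of the two functions. Thus $\bone_I(S)f\in\{0,f\}$ for every $I$. This means that $f$ is an eigenvector of $S$, and so $h=Sf\sim f$.
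\end{proof}

\section{Conclusion}

The Pauli-type barrier of \cite{GL2} extends to complex windows, and it extends to genuine Pauli partners for real windows. On sufficiently dense separable lattices in the plane, it extends in both directions at once exactly when the density is rational. At irrational densities, the samples for the window \eqref{eq:window} leave only conjugation of coefficients as an ambiguity, and the Pauli data remove it because periodic multipliers in time and frequency are then incompatible.

The uniqueness theorem is limited to $d=1$, its window depends on the lattice, and it makes no claim about stability. We do not know the largest admissible value of $\theta_0$; Remark \ref{rem:density} shows that it is at most $4$. We also leave open whether the condition in Theorem \ref{thm:barrier}(3) is the only obstruction on fine separable lattices when $d\ge2$.

\section{Appendix}

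\subsection{Proof of Lemma \ref{lma:remez}}\label{app:remez}

By a comparison of areas, the $k$-th nearest node to $z_j$ is at distance at least $\frac\rho2(\sqrt{k+1}-1)\ge\rho\sqrt k/5$. Hence $\prod_{k\ne j}|z_j-z_k|\ge(\rho/5)^n\sqrt{n!}\ge(\rho\sqrt n/9)^n$. Lagrange's interpolation formula gives (1).

For (2), let $Y$ be the set in question and write $\#Y=\kappa DR^2$. Choose $n=O(\tau)$ with $n\ge\max(\tau,\deg P)$. If $\#Y<9(n+1)$, then $Y$ is thin. Otherwise, put $\rho=\alpha\sqrt{\#Y/(9(n+1))}\ge\alpha$. A disc of radius $\rho$ contains at most $9\rho^2D=\#Y/(n+1)$ lattice points. So we can choose $n+1$ points of $Y$ with mutual distances at least $\rho$. Since $P$ is not negligible, (1) gives
$$
D^{-o(\tau)}\le e^{O(\tau)}\kappa^{-n/2}D^{-\eps\tau}.
$$
Thus $\kappa\le D^{-\eps'}$ for a fixed $\eps'>0$. \qed

\subsection{Proof of Lemma \ref{lma:eigen}}\label{app:eigen}

Write $G=P/Q$ with $P,Q\in\cO$.

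\textbf{Good lines.} Let $r=CR\geq R$. In every direction there is a line meeting $B_{R/2}$ on whose intersection with $B_r$ both $|P|$ and $|Q|$ are at least $D^{-o(\tau)}$. To see this, assume that the direction is horizontal, and let $z_1,\dots,z_k$ be the zeros of $PQ$ in $B_{2r}$. By Chebyshev's bound for monic polynomials, some $y\in[-R/2,R/2]$ satisfies $\prod_j|y-\im z_j|\ge(R/4)^k$. For $z,\zeta\in B_r$ with $\im z=y$, these zeros contribute at least $(R/12r)^k$ to $|PQ(z)/PQ(\zeta)|$. Every other zero contributes at least $1/3$. So $|PQ(z)|\ge e^{-O(\tau)}\max_{B_r}|PQ|$, which proves the claim.

On a good line in the direction $p$, the difference $G(z+p)-e^{s/D}G(z)$ is uniformly negligible. Let $m\in\Z$ satisfy $mp=O(R)$. Both $m$ and $e^{|ms|/D}$ are moderate. Taking $r$ large enough and iterating, we see that $P(z+mp)Q(z)-e^{ms/D}P(z)Q(z+mp)$ is negligible on a segment of length $R$. So it vanishes in $\cO$, that is,
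\begin{equation}\label{eq:long}
\sigma_{mp}G=e^{ms/D}G\qquad\text{whenever }mp=O(R).
\end{equation}
As noted in Section \ref{sec:asymptotic}, the underlying estimate is uniform for $|mp|\le CR$.

\textbf{Proof of (1).} First let $s=s'=0$. By \eqref{eq:long} for $p$ and $ip$, the expression $P(z+\lambda)Q(z)-P(z)Q(z+\lambda)$ is uniformly negligible for $z\in B_R$ and $\lambda\in p\Z[i]\cap B_R$. Fix $z$ at a maximum of $|Q|$ on $B_R$. As a polynomial in $\lambda$, the expression is negligible on a non-null set, so it vanishes in $\cO$. Hence $G=P(z)/Q(z)\in\F$.

In general, $G'/G$ is invariant under $\sigma_p$ and $\sigma_{ip}$, so it equals some $b\in\F$. Integrate it along good lines in the directions $p$ and $ip$. Up to negligible errors, this gives $bp\in s/D+2\pi i\Z$ and $ibp\in s'/D+2\pi i\Z$. So $(s'-is)/D$ is negligibly close to $2\pi\Z[i]$. Since $1/D$ tends to zero and is not negligible, $s'=is$. In particular, $s=0$ implies $s'=0$, which is the case treated first.

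\textbf{Proof of (2).} For $P\in\cO$ put $P^\dagger(z)=\ov{P(-\bar zp/\bar p)}$, which again lies in $\cO$. Let $G^\dagger=P^\dagger/Q^\dagger$. Since $G\in\cK$, the quotient $G_1=\ov G/G^\dagger$ belongs to $\cM$. Write it as $P_1/Q_1$.

For $\lambda=p(m+in)$ with $m,n\in\Z$, we have $-\bar\lambda p/\bar p=\lambda-2mp$. By \eqref{eq:long}, the function $P^\dagger\ov Q-e^{-2m\bar s/D}\ov PQ^\dagger$ is uniformly negligible at all such $\lambda\in B_{2R}$. Lemma \ref{lma:remez}(2) allows us to cancel non-zero elements of $\cO$ and $\ov\cO$. Hence $P_1(\lambda)-e^{2m\bar s/D}Q_1(\lambda)$ is uniformly negligible on $p\Z[i]\cap B_{2R}$ outside a null set. After clearing denominators, the identities
$$
\sigma_pG_1=e^{2\bar s/D}G_1,\qquad\sigma_{ip}G_1=G_1
$$
therefore hold up to negligible errors on a non-null set. So they hold in $\cM$, and part (1) gives $s=0$. \qed

\end{document}
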